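# MIXING TIMES FOR RANDOM TRANSPOSITIONS MODULO AN ARBITRARY PERMUTATION GROUP

Claude

*Autonomous unpublished manuscript*

Markov chains for Monte Carlo permutation tests often exchange two of $n$ objects at random and record the result only up to a group $H$ of symmetries. Every such chain mixes within $(n\ln n)/2+O(n)$ steps, but this bound ignores the symmetries. We determine the total variation mixing time on the cosets of every subgroup $H$ of the symmetric group. It equals $(n/2)\ln\min\{n/\kappa,r+1\}+O(n)$, and for a fixed variation threshold the error is uniform in $H$. Here $n-r$ is the size of the largest set whose alternating group lies in $H$. The integer $\kappa$ is the least $k$ for which the average over $h\in H$ of $(1+k)^{|S\cap \mathrm{Fix}(h)|}$ reaches 2 for at least half of the $k$-sets $S$. The same formula gives the worst-case mixing time on double cosets with $H$ on both sides. The proof involves a marking scheme started from one long cycle, a conditional second moment and polynomial test statistics with self-consistent weights. We evaluate the formula for arbitrary allele totals, necklaces, hypergraphs and binary trees.

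*Key words and phrases.* Random transpositions, mixing time, cutoff, permutation group, embedded Markov chain, Monte Carlo test.

## 1. Introduction.

Lazzeroni and Lange (1997) test genetic equilibrium with Markov chains that repeatedly exchange two genes at a locus. To bound convergence, they give each gene its own label and embed their chains in the random transposition walk. They close by asking, in effect, how much this loses by ignoring the allele totals. The question arises whenever a structured object is relabeled at random, whether it is a partition into allele types, a pairing of genes, a pedigree or a graph. Only the automorphism group $H$ of the object matters, and the chain is a walk on the cosets of $H$ in the symmetric group $S_n$.

The answer is known for particular families. For the trivial group it is $(n\ln n)/2$ [Diaconis and Shahshahani (1981)]. Other cases include urn and exclusion models [Diaconis and Shahshahani (1987), Scarabotti (1997), Lacoin and Leblond (2011)], perfect matchings [Diaconis and Holmes (2002)], partial arrangements [Nestoridi and Olesker-Taylor (2022)] and decks with equally repeated cards [Shen (2026)]. Diaconis, Ram and Simper (2023) develop the framework of double coset chains, and Simper (2024) treats contingency tables. In another direction, the curvature criterion of Pedrotti and Salez (2025) gives cutoff for any Markov image of the walk whose mixing time is of larger order than $n\ln\ln n$; see also Pedrotti and Salez (2026). Such criteria show that convergence is abrupt without saying when it occurs.

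This paper locates the mixing time for all $H$ at once, to within $O(n)$ steps. We assume nothing about the orbits, order or representations of $H$. The usual $L^2$ bound cannot give such a result. For example, when $H$ consists of all permutations fixing $\sqrt n$ given points, that bound needs at least $(3/8)n\ln n$ steps to leading order, while the mixing time is $(1/4)n\ln n$.

The proof has three parts. First we show that the walk is nearly uniform outside an exceptional set, whose size is within a constant factor of the number of points never selected. Jain and Sawhney (2024) prove a more precise approximation near time $(n\ln n)/2$. Ours holds from time $O(n)$ onward. It adapts the marking arguments of Broder [see Diaconis (1988)] and Matthews (1988); White (2019) gives another scheme of this kind. Like Berestycki, Schramm and Zeitouni (2011), we build on the work of Schramm (2005). We also use the classical fact that a long cycle involves only hook representations, which Alon and Kozma (2013) exploit for interchange processes.

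Second, we bound the distance from above by a second moment conditioned on the exceptional set. This device is familiar in detection problems [Butucea and Ingster (2013)], and a related overlap calculation appears in Mossel, Niles-Weed, Sun and Zadik (2022). The third part is the converse. We show that when this second moment fails well below the scale $\sqrt n$, there is a statistic that detects the lack of mixing only $O(n)$ steps earlier. Direct tests cover the remaining groups.

Section 2 fixes notation, and Section 3 states the theorem. Section 4 develops the marking scheme. Section 5 proves the upper bound, and Sections 6 and 7 prove the lower bound. Section 8 gives examples. Two calculations are deferred to the Appendix.

## 2. Background.

A permutation $\sigma\in S_n$ places gene $x$ in row $\sigma(x)$. We call the elements of $\{1,\ldots,n\}$ points. The random transposition walk $\sigma_t$ starts at the identity. Each step selects independent uniform points $a$ and $b$ and multiplies on the right by $(a\ b)$, which is the identity if $a=b$. The law $\mathcal L(\sigma_t)$ is unchanged by conjugation and by inversion.

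For $H\le S_n$, the coset $H\sigma_t$ is a Markov chain with uniform stationary distribution. Its variation distance from stationarity is

$$d_H(t)=\|\mathcal L(h\sigma_t)-U\|,$$

where $U$ is uniform on $S_n$ and $h$ is an independent uniform element of $H$. By conjugation invariance, every initial coset gives the same distance. The function $d_H$ is nonincreasing, and the mixing time is $t_H(\varepsilon)=\min\{t:d_H(t)\le\varepsilon\}$.

Throughout we write

$$k_t=ne^{-2t/n},\qquad (n)_j=n(n-1)\cdots(n-j+1).$$

Note that $(n)_j\ge n^je^{-j^2/n}$ for $j\le n/2$. The phrase "for large $n$" refers to a threshold that may depend on the stated tolerances but never on $H$.

The number of points not selected in the first $t$ steps has mean $n(1-1/n)^{2t}$. For large $n$ and $t\le n\ln n$, this is at least $0.8k_t$. The variance is at most the mean, because the corresponding indicators are negatively correlated.

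A *partial permutation* $\theta$ is an injection from a set of points into $\{1,\ldots,n\}$, and $|\theta|$ is the size of its domain. The arrows $x\to\theta(x)$ divide the points into cycles and $n-|\theta|$ maximal paths, where an isolated point counts as a path. A *uniform completion* of $\theta$ is a permutation chosen uniformly among those extending $\theta$.

A random set or partial permutation is *invariant* if relabeling the points leaves its law unchanged. An invariant set is uniform given its size. We will also use the fact that a uniform $s$-set belongs to an increasing family of sets with probability nondecreasing in $s$.

## 3. The mixing time.

Let $H_T$ be the subgroup of $H$ fixing each point of $T$. For a set $S$ and $k>0$, define

$$\Xi_k(S)=\frac1{|H|}\sum_{h\in H}(1+k)^{|S\cap\mathrm{Fix}(h)|}=\sum_{T\subseteq S}\frac{k^{|T|}}{[H:H_T]}.\tag{1}$$

This increases with both $k$ and $S$. Let

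$$\kappa=\min\bigl\{k\in\{1,\ldots,n\}:\ \Pr[\Xi_k(S)\ge2]\ge\tfrac12\text{ for a uniform $k$-set }S\bigr\}.\tag{2}$$

The terms with $|T|\le1$ give $\Xi_k(S)\ge1+k^2/n$ for a $k$-set $S$. Hence $\kappa\le\lceil\sqrt n\,\rceil$.

Let $r$ be the least integer such that $H$ contains all even permutations supported on some set of $n-r$ points. Then $r\le n-2$.

**THEOREM 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C(\varepsilon)$ such that, for all $n\ge2$ and all subgroups $H\le S_n$,*

$$\left|\,t_H(\varepsilon)-\frac n2\ln\min\Bigl\{\frac n\kappa,\ r+1\Bigr\}\right|\le C(\varepsilon)\,n.\tag{3}$$

Three consequences are immediate. First, every sequence of groups with $r\to\infty$ has cutoff with window $O(n)$. If $r$ is bounded, the chain mixes in $O(n)$ steps.

Second, if $r\ge\sqrt n$, then

$$\tfrac14n\ln n-O(n)\le t_H(\varepsilon)\le\tfrac12n\ln n+O(n).$$

Thus embedding loses at most a factor of 2 asymptotically, unless $H$ contains the alternating group on all but fewer than $\sqrt n$ points.

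Third, $t_H(\varepsilon)$ is also the worst-case mixing time of the chain on double cosets $H\sigma H$. That chain is an image of the coset chain, so its distance is at most $d_H(t)$. Equality holds from the identity, because $\mathcal L(h\sigma_t)$ is constant on double cosets.

## 4. A marking scheme.

We use two known results. The first is Schramm's (2005) theorem. After at least $cn$ random transpositions, where $c>1/2$, the ordered cycle lengths divided by the size of the giant component converge to the Poisson–Dirichlet law. In particular, for each $\varepsilon>0$ there is a $\delta>0$ such that, for large $n$,

$$\Pr(\sigma_n\text{ has a cycle of length at least }\delta n)\ge1-\varepsilon/2.\tag{4}$$

The second concerns the Jucys–Murphy elements $J_i=(1\ i)+\cdots+(i-1\ i)$ of the group algebra of $S_m$. The product $J_2\cdots J_m$ is the sum of all $m$-cycles. Each irreducible representation has an orthonormal basis indexed by standard tableaux. In this basis $J_i$ is diagonal, and its eigenvalue is the content, column minus row, of the box containing $i$ [Okounkov and Vershik (1996)].

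**PROPOSITION 1.** *For every $\varepsilon>0$ there is a constant $C_1$ with the following property. For large $n$ and $C_1n\le t\le n^2$, one can define jointly with the walk an invariant partial permutation $\theta$ such that:*

(a) *the law of a uniform completion of $\theta$ is within $\varepsilon$ of $\mathcal L(\sigma_t)$;*

(b) $\Pr(|\theta|>C_1k_t)\le\varepsilon$;

(c) *$\theta$ fixes every point not selected in the first $t$ steps.*

PROOF. If the event in (4) fails, set $\theta=\sigma_t$. From now on condition on that event. At time $n$, mark the points of a longest cycle, breaking ties at random. Afterward, mark a point whenever it is selected together with a marked point. Let $\theta$ be the restriction of $\sigma_t$ to the points still unmarked. Invariance and (c) are clear.

When $m$ points are marked, the next step marks another with probability $2m(n-m)/n^2$. Doing so decreases the ratio $(n-m)/m$ by $n/[m(m+1)]$. The conditional mean of this ratio is therefore multiplied at each step by

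$$1-\frac2n\cdot\frac m{m+1}\le\exp\Bigl(-\frac2n+\frac2{\delta n^2}\Bigr).$$

Hence the number $V_s$ of unmarked points satisfies

$$E(V_s)\le\delta^{-1}e^{2+2/\delta}k_s,\qquad n\le s\le n^2.\tag{5}$$

Markov's inequality gives (b).

For (a), define a history that records the initial marked set and the restriction of $\sigma_n$ to its complement. At each later step it records which unmarked points, if any, are selected, and how many of the two selections are marked. It does not record which marked points are selected.

We can write $\sigma_s=g_su_s$, where $g_s$ is determined by the history and $u_s$ permutes the marked points. Initially $u_n$ is the chosen cycle. By conjugation invariance, it is conditionally uniform among cyclic permutations of its support. A transposition of two unmarked points commutes with $u_s$ and is absorbed into $g_s$. Every other transposition is absorbed into $u_s$. If $u_t$ were conditionally uniform, then $\sigma_t$ would be a uniform completion of $\theta$.

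Fix the history, and number the points marked by time $t$ as $1,\ldots,m$ in order of marking. The unrecorded selections are independent and uniform on the current marked set. The step that marks $i$ contributes $J_i/(i-1)$ to the law of $u_t$. Call a step *internal* if both selections are marked. Since the $J_i$ commute, the law of $u_t$ is

$$\prod_{i=2}^m\frac{J_i}{i-1}\ \prod_{s\text{ internal}}\frac{m_s+2(J_2+\cdots+J_{m_s})}{m_s^2},\tag{6}$$

where $m_s$ is the number of marked points at step $s$.

The first product vanishes on any shape with a second box of content 0. Only the hooks $(m-b,1^b)$ remain. Such a hook has dimension $\binom{m-1}b$, and the first product acts on it as $\pm1/\binom{m-1}b$.

A hook tableau is specified by the $b$-subset of $\{2,\ldots,m\}$ lying below its first row. Let $b_i$ count the members of this subset that are at most $i$. The contents of the first $i$ boxes sum to $i(i-1-2b_i)/2$. An internal step therefore acts as $1-2b_{m_s}/m_s$.

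Choose $b$ uniformly from $\{0,\ldots,m-1\}$ and then choose a uniform $b$-subset. By the Cauchy–Schwarz inequality and Plancherel's formula, the conditional distance $\Delta$ of $u_t$ from uniformity satisfies

$$4\Delta^2\le m\,E\Bigl[1_{\{b\ge1\}}\prod_{s\text{ internal}}\Bigl(1-\frac{2b_{m_s}}{m_s}\Bigr)^2\Bigr].$$

This random subset can be generated by tossing a coin with a uniformly distributed bias. Thus each $b_i$ is uniform on $\{0,\ldots,i-1\}$.

Let $i$ be the number marked at time $\lfloor t/2\rfloor$, and let $N$ be the number of later internal steps. The event $\{b_i=0,\ b\ge1\}$ has probability $1/i-1/m$. If $v=\min\{b_i,i-b_i\}\ge1$, each later internal factor has absolute value at most $1-2v/n$, because both $b_j$ and $j-b_j$ are nondecreasing in $j$. Consequently,

$$4\Delta^2\le\frac ni-1+\frac{2n}i\sum_{v\ge1}e^{-4Nv/n}.\tag{7}$$

If $C_1$ is large, (5) makes $i/n$ as close to 1 as desired, with probability as close to 1 as desired. Once $i\ge n/2$, each step is internal with conditional probability at least $1/4$. Then $N\ge t/16\ge C_1n/16$ with probability tending to 1. It follows from (7) that $E(\Delta)\le\varepsilon$ for sufficiently large $C_1$. □

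For the lower bounds it is convenient to discard the paths of $\theta$.

**PROPOSITION 2.** *If in addition $k_t\le n^{2/3}$, then Proposition 1 holds with $\theta$ a permutation of its domain.*

PROOF. Apply Proposition 1 with $\varepsilon/2$, and let $\theta^\circ$ be the union of the cycles of $\theta$. Properties (b) and (c) pass to $\theta^\circ$. The uniform completions of $\theta$ and $\theta^\circ$ are both invariant, so it suffices to compare their cycle types given $\theta$, when $|\theta|\le C_1n^{2/3}$.

Suppose the $m=n-|\theta|$ paths contain $m+b$ points. Then $b\le|\theta|$. Completing $\theta$ amounts to choosing a uniform permutation of these paths. By the Feller coupling [Arratia, Barbour and Tavaré (2003)], its cycles can be generated by listing the paths in random order and cutting after the $i$th path, independently for $i<m$, with probability $1/(i+1)$.

Let $W_i$ be the number of points in the first $i$ paths. Completing $\theta$ makes a cut at $W_i$ with probability $1/(i+1)$. Completing $\theta^\circ$ makes a cut at each $w<m+b$ with probability $1/(w+1)$. The absolute differences between these cutting probabilities sum to at most

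$$\frac bm+2\sum_{i<m}\Bigl(\frac1{i+1}-\frac1{W_i+1}\Bigr).$$

Since $W_i\ge i$ and $E(W_i-i)=ib/m$, this has mean $O(b\ln n/m)=o(1)$. □

## 5. The upper bound.

**PROPOSITION 3.** *For every $\varepsilon>0$ there is a constant $C$ such that, for large $n$, we have $d_H(t)\le\varepsilon$ whenever*

$$t\ge\frac n2\ln\min\{n/\kappa,r+1\}+Cn.$$

PROOF. By monotonicity we may assume $t\le n^2$. Apply Proposition 1 with $\varepsilon/3$ and condition on $|\theta|=\ell\le C_1k_t$. The domain $D$ and range $S$ of $\theta$ are each uniform $\ell$-sets. Let $\sigma$ be a uniform completion. It suffices to show that $\mathcal L(h\sigma)$ is within $\varepsilon/3$ of $U$. This is trivial for $\ell=0$. Given a large integer $N$, we can choose $C$ so that either $N\ell<\kappa$ or $N\ell(r+1)\le n$.

Suppose first that $1\le\ell$ and $N\ell\le\kappa-1$. Consider the decreasing family

$$\mathcal G=\{S:\Xi_{\kappa-1}(S)<2\}.$$

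By (2), the union of $N$ independent uniform $\ell$-sets belongs to $\mathcal G$ with probability at least $1/2$. As in Bollobás and Thomason (1987), it follows that

$$\Pr(S\in\mathcal G)\ge2^{-1/N}\ge1-1/N.$$

Formula (1) also shows that $\Xi_\ell(S)\le1+1/N$ on $\mathcal G$.

Let $f$ be the density with respect to $U$ of the measure $\Pr(h\sigma\in\cdot\,,\ S\in\mathcal G)$. Take an independent copy $(h',\theta')$ with domain $D'$. The uniform completions of $h\theta$ and $h'\theta'$ have densities whose inner product is at most

$$\frac{(n)_\ell^2}{(n)_{2\ell-j}}\le e^{4\ell^2/n}n^j,\qquad j=|D\cap D'|.$$

The inner product vanishes unless $h\theta=h'\theta'$ on $D\cap D'$. This condition prescribes $h$ on $T=\theta(D\cap D')$, so it has probability at most $1/[H:H_T]$. Moreover, $D'$ contains a given $j$-set with probability at most $(\ell/n)^j$. Summing over $T\subseteq S$ gives

$$\int f^2\,dU\le e^{4\ell^2/n}E\bigl[1_{\mathcal G}(S)\,\Xi_\ell(S)\bigr]\le e^{4/N^2}(1+1/N).$$

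Since $\int f\,dU\ge1-1/N$, we obtain $\int(f-1)^2dU=O(1/N)$. The required distance is $O(N^{-1/2})$.

Suppose instead that $N\ell(r+1)\le n$. Enlarging the group only decreases the distance, so we may take $H$ to be the alternating group on a set $\Omega$ of size $n-r\ge2$. The coset $H\sigma$ is then determined by the sign of $\sigma$ and the restriction of $\sigma^{-1}$ to $\Omega^c$.

With probability at least $1-(r+2)\ell/n$, the set $S$ misses $\Omega^c$ and two specified points of $\Omega$. Given such a $\theta$, the restriction is a uniform injection into $D^c$, and the sign is uniform and independent of it. This law is within $r\ell/n$ of the stationary law. The total distance is $O(1/N)$. □

## 6. The lower bound for small $\kappa$.

The natural test counts the sets $T$ on which $\sigma$ agrees with some element of $H$, weighting each by $1/[H:H_T]$. Rare sets with large weights can dominate its variance. The next proposition lowers the weights enough to control the variance, while a random enlargement restores the signal.

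**PROPOSITION 4.** *Let $w(T)>0$ be defined on the $j$-sets. Let $S'$ contain each point independently with probability $\rho$. There are weights $a(T)\ge0$ such that, with $m(S)=\sum_{T\subseteq S}a(T)$,*

$$\sum_T\frac{\rho^ja(T)^2}{w(T)}\le1\tag{8}$$

*and, for every set $S$ with at least $j$ points,*

$$E\,e^{-m(S\cup S')}\le\Bigl[\sum_{T\subseteq S}w(T)\Bigr]^{-1/2}.\tag{9}$$

PROOF. Brouwer's theorem on the box $\prod_T[0,w(T)]$ provides a solution of

$$a(T)=w(T)\,E\,e^{-m(T\cup S')}.$$

The law of $S'$ given $T\subseteq S'$ is that of $T\cup S'$. Thus the left side of (8) equals

$$\sum_Ta(T)E\bigl[1_{\{T\subseteq S'\}}e^{-m(S')}\bigr]=E\bigl[m(S')e^{-m(S')}\bigr]\le1.$$

Let $\phi$ be the left side of (9). Since $m$ is increasing, $a(T)\ge\phi\,w(T)$ for all $T\subseteq S$. Therefore

$$\phi\le e^{-m(S)}\le\frac1{m(S)}\le\frac1{\phi\sum_{T\subseteq S}w(T)}.\qquad\square$$

Our test keeps a random half of the permutation and reshuffles the rest. We need to know that the exceptional cycles broken by this operation are hidden by the uniform part.

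**PROPOSITION 5.** *Let $\theta$ be an invariant permutation of a random set $D$, where $|D|\le\ell\le n/2$, and let $\sigma$ be a uniform completion. Let $R$ independently contain each point with probability $1/2$. Let $\theta_1$ be the union of the cycles of $\theta$ contained in $R$, with domain $D_1$. Then the law of $(\theta_1,\sigma|_{R\setminus D_1})$ is within $O(\ell/\sqrt n)$ of the law of $(\theta_1,\tau)$. Here, given $\theta_1$, the map $\tau$ is a uniform permutation of $D_1^c$ restricted to an independent uniform subset of $D_1^c$.*

The proof is in Section A.1. We also use a theorem of Pólya [see Aigner and Ziegler (2018)]. If a real polynomial $P$ has degree $j\ge1$ and leading coefficient at least 1, then

$$\{p\in\mathbb R:|P(p)|\le\delta^j\}\text{ has length at most }4\delta.\tag{10}$$

**PROPOSITION 6.** *For every $\varepsilon>0$ there are $\eta>0$ and $C$ such that, for large $n$ and $\kappa\le\eta\sqrt n$, we have $d_H(t)\ge1-\varepsilon$ whenever $t\le(n/2)\ln(n/\kappa)-Cn$.*

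PROOF. Fix a small $\delta>0$. The constants in $O(\delta)$ below are absolute, and $\eta$ will be small in terms of $\delta$.

*The weights.* For $1\le j\le\kappa$, apply Proposition 4 with

$$w_j(T)=\frac{\delta^{-2}(2\kappa)^j}{[H:H_T]},\qquad\rho=\frac{\kappa}{\delta^5n}.$$

Call the results $a_j$ and $m_j$. Inequality (8) becomes

$$\sum_{|T|=j}a_j(T)^2\frac{[H:H_T]}{n^j}\le\delta^{-2}(2\delta^5)^j.\tag{11}$$

Let $\mathcal E$ be the increasing family of sets $S$ with $\max_jm_j(S)\ge1$. If a $\kappa$-set $S$ has $\Xi_\kappa(S)\ge2$, then for some $j\ge1$ the terms of size $j$ in (1) sum to at least $2^{-j}$. For this $j$ we have $\sum_{T\subseteq S}w_j(T)\ge\delta^{-2}$. By (9) and Markov's inequality, $\Pr(S\cup S'\notin\mathcal E)\le e\delta$.

Now take the union of $S'$ and $\lceil1/\delta\rceil$ independent uniform $\kappa$-sets. By (2), this invariant set belongs to $\mathcal E$ with probability $1-O(\delta)$. Its size is at most $2\kappa\delta^{-6}$ with probability at least $1-\delta$. We conclude that

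$$\Pr(S\in\mathcal E)\ge1-O(\delta)\quad\text{for a uniform $s$-set with }s\ge2\kappa\delta^{-6}.\tag{12}$$

*The statistic.* Given any permutation $\sigma$, perform the following experiment. Choose a uniform subset $R$ of the points, and let $\sigma'$ be a uniform completion of $\sigma|_R$. Independently choose $p$ uniformly from $[0,1]$. Given these choices, draw independent signs $e_x=\pm1$, with mean $p$ for $x\in R$ and mean $-p$ otherwise.

Let $I_T$ indicate that $\sigma'$ agrees on $T$ with some element of $H$. Define

$$\psi_j=\sum_{|T|=j}a_j(T)I_T\prod_{x\in T}e_x,\qquad Q(\sigma)=\sum_{j=1}^\kappa\delta^{-2j}E(\psi_j^2\mid\sigma).$$

Multiplying $\sigma'$ on the left by an element of $H$ preserves every $I_T$. Hence $Q(\sigma)$ depends only on the coset $H\sigma$.

*Its stationary behavior.* Suppose $\sigma$ is uniform. Then $\sigma'$ is uniform and independent of the signs. After averaging over $R$, the signs are independent and fair. Distinct terms of $\psi_j$ are therefore orthogonal. Also, for small $\eta$,

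$$E(I_T)=\frac{[H:H_T]}{(n)_j}\le\frac{2[H:H_T]}{n^j}.$$

By (11), $E(Q)\le2\delta^{-2}\sum_{j\ge1}(2\delta^3)^j=O(\delta)$. Thus

$$U(Q\ge1/2)=O(\delta).\tag{13}$$

*Its behavior before mixing.* Put $A=10\delta^{-6}$ and $t=\lfloor(n/2)\ln(n/(A\kappa))\rfloor$. Then $A\kappa\le k_t\le2A\kappa$. Apply Proposition 2 with tolerance $\delta$, and let $\sigma$ be a uniform completion of the resulting $\theta$. Choose $\eta$ so that $2C_1A\eta\le\delta$. Then $|\theta|\le\delta\sqrt n$ except with probability $\delta$.

Define $\theta_1$ and $D_1$ as in Proposition 5, and let $F$ be the set of fixed points of $\theta_1$. This set is invariant, and it contains every point of $R$ that the walk has not selected. The number of those points has mean at least $0.4k_t\ge4\kappa\delta^{-6}$ and variance at most its mean. Chebyshev's inequality and (12) give

$$\Pr(F\in\mathcal E)\ge1-O(\delta).$$

Average $\psi_j$ over the signs in $D_1$, holding everything else fixed. Since $D_1\subseteq R$, the result is $P_j(p)$, where

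$$P_j(z)=\sum_{|T|=j}a_j(T)I_T\,z^{|T\cap D_1|}\prod_{x\in T\setminus D_1}e_x.$$

The coefficient of $z^j$ involves no signs, and it satisfies

$$\sum_{T\subseteq D_1}a_j(T)I_T\ge m_j(F).$$

Thus, when $F\in\mathcal E$, there is an index $j$ determined by $\theta_1$ for which $P_j$ has degree $j$ and leading coefficient at least 1.

The variables $\sigma'$ and $(e_x)$ are generated from $\sigma|_R$ and $p$ alone. At a cost of $O(\delta)$, we may therefore compute their law using the comparison law in Proposition 5. Under that law, given $\theta_1$, the permutation $\sigma'$ is uniform on $D_1^c$ and independent of the uniform subset $R\setminus D_1$. The signs outside $D_1$ are then independent and fair, whatever the values of $\theta_1$, $\sigma'$ and $p$.

It follows that, under the comparison law, $p$ is independent of $\theta_1$ and the coefficients of all the $P_j$. Applying (10) and returning to the original law, we find that the event

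$$B=\{|P_j(p)|\ge\delta^j\text{ for some }j\}$$

has probability $1-O(\delta)$.

The experiment is conditionally independent of $\theta$ given $\sigma$. Jensen's inequality now yields

$$Q(\sigma)\ge E\Bigl[\sum_j\delta^{-2j}P_j(p)^2\Bigm|\sigma,\theta\Bigr]\ge\Pr(B\mid\sigma,\theta).$$

Hence $Q(\sigma)\ge1/2$ with probability $1-O(\delta)$, and the same is true of $Q(\sigma_t)$. Comparison with (13) gives $d_H(t)\ge1-O(\delta)$. Monotonicity covers all earlier times. □

## 7. The remaining lower bound.

Proposition 5 is useful only when the exceptional set is small compared with $\sqrt n$. At the scale $\sqrt n$ and above, simpler tests suffice.

**PROPOSITION 7.** *For every $\varepsilon>0$ there is a constant $C$ such that, for large $n$ and every $H$, we have $d_H(t)\ge1-\varepsilon$ whenever*

$$0\le t\le\frac n2\ln\min\{\sqrt n,r+1\}-Cn.$$

PROOF. Let $\Omega$ be a largest orbit of $H$, and put $r'=n-|\Omega|$. If $r'\ge1$, some union $W$ of orbits has size $w$ with $\min\{r',n/3\}\le w\le2n/3$. The statistic

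$$X_t=\#\{x\in W:\sigma_t(x)\in W\}$$

depends only on $H\sigma_t$. From the value $X$, it increases by 1 with probability $2(w-X)^2/n^2$ and decreases by 1 with probability $2X(n-2w+X)/n^2$. With $\lambda=1-2/n$, this gives

$$E(X_t)=\frac{w^2}n+w\Bigl(1-\frac wn\Bigr)\lambda^t,\qquad \operatorname{Var}(X_{t+1})\le\lambda^2\operatorname{Var}(X_t)+\frac{4w^2}{n^2}+\frac{2w\lambda^t}n.$$

Summing the recursion, as in Wilson (2004), we get $\operatorname{Var}(X_t)=O(w^2/n+w\lambda^t)$. The stationary mean is $w^2/n$, and the stationary variance is at most $w^2/n$. Chebyshev's inequality separates the two laws when $\lambda^t\min\{\sqrt n,w\}$ is large. Therefore

$$d_H(t)\ge1-\varepsilon\quad\text{for }t\le\frac n2\ln\min\{\sqrt n,r'\}-Cn.\tag{14}$$

This settles the case $r'\ge\sqrt n$. Suppose that $r'<\sqrt n$, and let $G$ be the group induced by $H$ on $\Omega$. There are three cases.

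*Case 1: $G$ contains the alternating group of $\Omega$.* The subgroup of $H$ fixing $\Omega^c$ pointwise is normal and has index at most $r'!$. For large $n$ it induces a nontrivial normal subgroup of $G$, so it contains the alternating group of $\Omega$. Thus $r\le r'$. If $r'=0$, there is nothing to prove. Otherwise (14) applies.

In the other two cases, take a large constant $A$ and choose $t$ with $A\sqrt n\le k_t\le2A\sqrt n$. Then $\sigma_t$ has at least $k_t/2$ fixed points with probability tending to 1.

*Case 2: $G$ is doubly transitive and does not contain the alternating group.* Pyber (1993) proves that such a group has order at most $\exp[O((\ln n)^3)]$. Let $v=\lceil\sqrt n\,\rceil$. Consider the event that $\sigma$ agrees with some element of $H$ at $v$ or more points of $\Omega$. It depends only on $H\sigma$, and its uniform probability is at most $|G|/v!=o(1)$. For $A>4$, the fixed points of $\sigma_t$ ensure this event with probability tending to 1.

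*Case 3: $G$ is not doubly transitive.* Take the indicator of an orbit on ordered pairs of distinct points of $\Omega$, and subtract its average over all such pairs. Extend by 0 to an $n\times n$ matrix $B$. This matrix is nonzero and $H$-invariant. By transitivity its row and column sums vanish, and we can scale it so that each row and column indexed by $\Omega$ has Euclidean norm 1.

The statistic

$$f(\sigma)=\sum_{x\ne y}B(x,y)B(\sigma x,\sigma y)$$

depends only on $H\sigma$. Write $f=f_0+f_1$, where $f_0$ collects the terms in which both $x$ and $y$ are fixed. Suppose $\sigma$ is uniform on a conjugacy class with $\phi$ fixed points and with $\ell$ points in cycles of length at most 4. Section A.2 shows that

$$E(f_0)=\frac{(\phi)_2|\Omega|}{(n)_2},\qquad\operatorname{Var}(f_0)\le2E(f_0)+\frac{4\phi^3}{n^2},\qquad E(f_1^2)=O\Bigl(1+\frac{\ell^2}n\Bigr).\tag{15}$$

A uniform permutation has $E(\ell)=4$. Hence $U(f\ge A^2/20)=O(A^{-4})+o(1)$.

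For $\sigma_t$, Proposition 2 with tolerance $\varepsilon/4$ gives $k_t/2\le\phi\le\ell\le2C_1k_t$, except with probability $\varepsilon/2+o(1)$. Here $C_1$ does not depend on $A$. On this event $E(f_0)\ge A^2/5$, conditionally on the cycle type. By (15), both $f_0\ge A^2/10$ and $|f_1|\le A^2/20$ hold except with conditional probability $O(C_1^2/A^2)+o(1)$. Taking $A$ large finishes the proof. □

PROOF OF THEOREM 1. Proposition 3 gives the upper bound. For the lower bound, use Propositions 6 and 7 with a tolerance smaller than $1-\varepsilon$. If $\kappa\le\eta\sqrt n$, apply Proposition 6. Otherwise

$$\min\{n/\kappa,r+1\}\le\eta^{-1}\min\{\sqrt n,r+1\},$$

and Proposition 7 applies. The finitely many small values of $n$ are absorbed into $C(\varepsilon)$. □

## 8. Examples.

To use (3), one needs $\kappa$ only up to a constant factor. In the last three examples $r\ge n/2$ for large $n$, so the mixing time is $(n/2)\ln(n/\kappa)+O(n)$.

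*Allele totals.* Let $H=S_{n_1}\times\cdots\times S_{n_K}$, and let $n(x)$ be the size of the class containing $x$. If $S$ has $s_i$ points in class $i$, then

$$\Xi_k(S)=\prod_i\sum_{j\le s_i}\frac{k^j(s_i)_j}{j!\,(n_i)_j}.$$

Thus $1+Y\le\Xi_k(S)\le e^Y$, where $Y=\sum_{x\in S}k/n(x)$. Truncate each summand of $Y$ at 1. For a uniform $k$-set, the truncated sum has mean $(k/n)\sum_i\min\{n_i,k\}$ and variance at most its mean. By the inequalities of Markov and Chebyshev, $\kappa$ is within an absolute constant factor of the solution $k_*$ of

$$k_*\sum_i\min\{n_i,k_*\}=n.$$

Consequently,

$$t_H(\varepsilon)=\frac n2\ln\min\Bigl\{\frac n{k_*},\ n+1-\max_in_i\Bigr\}+O(n).$$

This bounds the mixing time of the two-locus haplotype chain of Lazzeroni and Lange (1997), using the allele totals at either locus. It equals the worst-case mixing time when the two loci have the same totals.

*Necklaces.* Let $H$ be generated by an $n$-cycle. Only the identity has fixed points, so $\Xi_k(S)=1+[(1+k)^k-1]/n$ for every $k$-set. Hence $\kappa\sim\ln n/\ln\ln n$, and

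$$t_H(\varepsilon)=\frac n2(\ln n-\ln\ln n+\ln\ln\ln n)+O(n).$$

*Hypergraphs.* Fix $s\ge2$, and let $H=S_m$ act on the $n=\binom ms$ edges of the complete $s$-uniform hypergraph. The identity term in (1) gives $\kappa\le m$.

Now let $k=\lfloor cm\rfloor$ for small $c$. The expected number of hypergraph cycles in a uniform $k$-set $S$ is at most $\sum_{i\ge2}(s^2c)^i$. If there are none, each $T\subseteq S$ with $j$ edges and $q$ components covers $v\ge j+q$ vertices, and $v\le m/2$. Since $[H:H_T]\ge(m)_v/(s!)^j$,

$$\ln\Xi_k(S)\le\frac2m\sum_{T\subseteq S\text{ connected}}(2\,s!\,c)^{|T|}.$$

Each edge meets at most $s^2n/m$ others. The expected number of connected $j$-subsets of $S$ is therefore at most $k(es^2c)^{j-1}$, and the right side has mean $O(c^2)$. Thus $\kappa$ has order $m$, and

$$t_H(\varepsilon)=\frac{s-1}{2s}\,n\ln n+O(n),$$

where the constant may depend on $s$.

*Binary trees.* Let $H$ be the automorphism group of a complete binary tree with $n=2^L$ leaves. This describes $n$ ancestors placed in a pedigree when maternal and paternal origin is unknown in every generation.

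Let $y$ denote the value of $\Xi_k-1$ for a subtree. At a leaf, $y$ is $k$ or 0 according to whether the leaf belongs to $S$. An automorphism exchanges the two branches at a node with probability $1/2$. The values at those branches therefore combine as

$$y=(y'+y''+y'y'')/2.\tag{16}$$

By (1), including leaves independently with probability $k/n$ can only increase $E(\Xi_k)$. The mean of $y$ then follows the iteration $y\mapsto y+y^2/2$ from $k^2/n$. Each iteration lowers $1/y$ by $1/(2+y)$. If $k^2\le n/L$, the mean at the root is at most $2/L$. Hence $\kappa>\sqrt{n/L}$ for large $n$.

Conversely, take $k=\lceil5\sqrt{n/L}\,\rceil$. By the hypergeometric Chernoff bound, with probability tending to 1 every subtree at depth $\lfloor L/4\rfloor$ contains at least half its expected share of $S$. At all these nodes, (16) gives $y\ge k^2/(2n)$, so $1/y\le2L/25$. The iteration lowers $1/y$ by at least $1/3$ while $y\le1$. The remaining levels therefore force $y\ge1$ at the root. It follows that

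$$t_H(\varepsilon)=\frac n4(\ln n+\ln\ln n)+O(n).$$

## 9. Discussion.

At time $t$, about $k_t$ genes have never moved. The labeled walk has to wait until essentially none remain. With symmetries, the chain can mix while many remain, and Theorem 1 shows that the number it can conceal has order $\max\{\kappa,n/(r+1)\}$. When $r\ge\sqrt n$, the price of embedding is $(n/2)\ln\kappa+O(n)$ steps.

The theorem concerns a single shuffled column. For double cosets with different groups on the two sides, it supplies only an upper bound, and it does not determine the mixing times of multilocus chains. Our constants are not explicit, and we do not identify the profile of $d_H$ within the window. We also do not know whether $\kappa$ can be approximated within a constant factor, in polynomial time, from generators of $H$.

## APPENDIX

### A.1. Proof of Proposition 5.

Let $\nu_m$ be the law of a uniform permutation of $m$ points restricted to an independent uniform subset. A partial permutation with $q$ paths has $\nu_m$-probability $2^{-m}q!/m!$.

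Suppose we draw from $\nu_{m-i}$, add a separate path with $i$ points and relabel at random. The resulting law has density

$$2^iM_i/q$$

with respect to $\nu_m$. Here $M_i$ counts the paths with $i$ points, and the ratio is 0 when $q=0$. To verify this, note that there are $M_i$ choices of the added path, each contributing probability $(m)_i^{-1}2^{-(m-i)}(q-1)!/(m-i)!$.

Under $\nu_m$, the variable $q$ is binomial with parameters $m$ and $1/2$. Given the underlying permutation, a point starts a path with $i$ points with probability $2^{-i-1}$ if its cycle is longer than $i$. Otherwise that probability is at most $2^{-i}$. The expected number of points in cycles of length at most $i$ is $i$.

Each starting indicator is conditionally independent of all but at most $2i+1$ of the indicators. The conditional variance of $M_i$ is therefore at most $(2i+1)m2^{-i}$. The distance from $\nu_m$ is

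$$E\Bigl(1-\frac{2^iM_i}q\Bigr)_+\le\frac2m\Bigl(E\bigl|2^iM_i-\tfrac m2\bigr|+E\bigl|q-\tfrac m2\bigr|\Bigr)=O\Bigl(\sqrt{\frac{i2^i}m}\Bigr).\tag{17}$$

Adding a path and relabeling is a Markov operation. When several paths are added, their errors sum by the triangle inequality.

In Proposition 5, restriction to $R$ breaks the cycles of $\theta$ outside $\theta_1$ into paths. Condition on $\theta_1$ and the sizes of these paths. By invariance, $\sigma|_{R\setminus D_1}$ is obtained by adding the paths to a sample from $\nu_{n-|D|}$ and relabeling at random. The expected number of added paths with $i$ points is at most $\ell2^{-i}$. Since $n-|D|\ge n/2$, (17) bounds the total error by a constant times

$$\frac\ell{\sqrt n}\sum_{i\ge1}\sqrt i\,2^{-i/2}=O(\ell/\sqrt n).\qquad\square$$

### A.2. The moments (15).

We have $f_0=\sum B(x,y)^2$, summed over ordered pairs of distinct points in a uniform $\phi$-set. This gives the stated mean. In the variance, disjoint pairs have nonpositive covariance. Pairs with the same two points contribute at most $2E(f_0)$, because $|B(x,y)|\le1$. Pairs sharing one point contribute at most $4n(\phi/n)^3$.

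For $f_1$, write the random permutation as $g\sigma g^{-1}$, with $\sigma$ fixed and $g$ uniform. Then $E(f_1^2)$ is the sum of

$$E\bigl[B(gx,gy)\,B(g\sigma x,g\sigma y)\,B(gx',gy')\,B(g\sigma x',g\sigma y')\bigr]\tag{18}$$

over pairs $x\ne y$ and $x'\ne y'$, neither of which consists of two fixed points. Group the terms by the pattern of equalities among the eight arguments. There are boundedly many patterns. If a pattern has $v$ distinct arguments, (18) equals $1/(n)_v$ times a sum over injective labelings of a graph with four edges.

Each such sum is $O(n^2)$. Indeed, inclusion–exclusion expresses it as a bounded combination of unrestricted sums over graphs obtained by identifying vertices. An unrestricted sum vanishes if the graph has a loop or a vertex of degree 1. Otherwise every index occurs in at least two factors, and repeated use of the Cauchy–Schwarz inequality bounds the sum by $(\sum B^2)^2\le n^2$.

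Let $u$ be the number of distinct points among $x,y,x',y'$. The arrows of $\sigma$ leaving these points form, say, $z$ cycles and $q$ paths with at least one arrow. Then $v=u+q$, and the pattern occurs at most $n^q\ell^z$ times. Its total contribution is $O(n^{2-u}\ell^z)$. Not all the points are fixed, so $z\le u-1$. The contribution is thus $O(1+\ell^2/n)$ whenever $u\ge3$ or $z=0$.

It remains to treat $u=2$ and $z=1$. Either one point is fixed or the two points form a 2-cycle. In both cases all four edges share a vertex. The bounds on the row and column norms then make the labeled sum $O(n)$, so the contribution is $O(\ell/n)$. This proves (15). □
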